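\documentclass{article}
\usepackage{amssymb,amsmath}
\newtheorem{proposition}{Proposition}
\newcommand{\rb}{\mathbb{R}}
\newcommand{\BlackBox}{\hfill\rule{1.5ex}{1.5ex}}

\title{Tightness of a relaxation of submodular maximization\\ using variable elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sesh Kumar and Bach bound the maximum of a submodular function by a bilinear saddle-point problem, which is exact when the function decomposes along a graph of treewidth $k$. Their proof imports the theorem that locally consistent marginals on a junction tree come from a joint distribution. We give a short, self-contained proof that needs neither distributions nor junction trees: it removes one variable at a time with the inequality $xh\leqslant\max(h,0)$ for $x\in\{0,1\}$. The objective printed in the original paper contains a linearization error, which makes the literal statement false even for the cut function of one edge. We prove the statement, with no added hypothesis, for the unique objective consistent with its derivation. We also show that the literal statement remains true for non-decreasing functions.
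\end{abstract}

\section{Introduction}

Submodular maximization includes max-cut and is NP-hard, so it is useful to have convex relaxations and to know when they are exact. Sesh Kumar and Bach~\cite{KB} associate with each decomposable graph $G$ an upper bound $F_G$ on a submodular function $F$. They minimize over mixtures of graphs of treewidth $k$ while maximizing over a Sherali--Adams polytope~\cite{SA}. Their main result~\cite[Prop.~8]{KB} has three parts: the value bounds $\max F$, the minimum and maximum commute, and the value equals $\max F$ if $F=F_G$ for some $G$ of treewidth at most $k$.

The substantial part is the third, for which~\cite{KB} cites the exactness theorem of Wainwright and Jordan~\cite{WJ}. That theorem is proved by constructing a random set. One converts a feasible point into consistent distributions on the cliques, glues them along a junction tree by conditioning, checks that the conditioning is well defined and reproduces every clique marginal, and takes an expectation. A concise version is given by Chlamt\'a\v{c}, Krauthgamer and Raghavendra~\cite[Lemmas~3.1 and~3.3]{CKR}. Combined with~\cite{KB}, it is the simplest earlier proof of the result that we know.

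We leave the feasible point alone and simplify the function. Maximizing out one variable preserves the true maximum and cannot decrease the relaxed value. Once all variables are gone, only a constant is left. This replaces the whole probabilistic construction. By keeping one vertex order throughout, we also avoid the results on Markov equivalence and on chains of decomposable graphs that~\cite{KB} uses to define and compare its bounds.

Variable elimination is classical. Our step is that of the basic algorithm of Hammer and Rudeanu~\cite{HR}, analyzed for bounded treewidth by Crama, Hansen and Jaumard~\cite{CHJ} and recently generalized by Boros~\cite{Boros}. The closest precedent for our use of it is due to Grimm, Netzer and Schweighofer~\cite[Lemma~3]{GNS}, who replace the gluing of measures by partial minimization in a proof of the sparse Positivstellensatz. Braun, Pokutta and Roy~\cite[Thm.~10.3]{BPR} also treat bounded treewidth on the dual side, by factorizing a slack matrix. We claim no novelty for elimination or for Sherali--Adams exactness itself.

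Our contributions are as follows:
\begin{itemize}
\item[--] In Section~\ref{sec:max}, we correct the objective of~\cite[Prop.~8]{KB} and prove all three parts, after two short preliminaries in Sections~\ref{sec:dag} and~\ref{sec:dec}. The only outside result is von Neumann's minimax theorem. It is used for the second part alone.
\item[--] The same proof bounds the relaxation by $\max F_G$ even when $F_G\neq F$. It covers non-maximal graphs $G$, which the statement in~\cite{KB} allows but its proof does not treat.
\item[--] In Section~\ref{sec:ext}, we show that the uncorrected statement fails for all $n>k\geqslant1$, and that it holds for non-decreasing functions.
\end{itemize}

{\bf Notations.}
Let $V=\{1,\dots,n\}$ and $1\leqslant k<n$. The function $F:2^V\to\rb$ satisfies $F(\varnothing)=0$ and is submodular: the gain $F(A\cup\{i\})-F(A)$ is non-increasing in $A\subseteq V\setminus\{i\}$. We write $\mathcal D_k$ for the family of subsets of $V$ with at most $k+1$ elements.

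We identify a set $A$ with its indicator $x\in\{0,1\}^n$. Every set function $f$ is then a unique linear combination of the monomials $x^B=\prod_{i\in B}x_i$, say $f=\sum_B\hat f(B)\,x^B$. If $f$ depends only on the variables in $S$, then only sets $B\subseteq S$ occur. Inequalities between functions are pointwise, $\max f$ means $\max_{A\subseteq V}f(A)$, and $f^+$ is the positive part of $f$.

\section{Directed graphs}
\label{sec:dag}

All our graphs have vertex set $V$ and come with a total order on it, which orients the edges acyclically. Different graphs may carry different orders. When working with one order, we label the vertices $1,\dots,n$ accordingly. Let $\pi_i(G)$ be the set of neighbors of $i$ that precede $i$. The bound introduced in~\cite{KB} is
\begin{equation}
\label{eq:fg}
F_G(A)=\sum_{i=1}^n\Big\{F\big(A\cap(\pi_i(G)\cup\{i\})\big)-F\big(A\cap\pi_i(G)\big)\Big\}.
\end{equation}
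The next statement and its argument come from~\cite[Props.~1 and~3]{KB}. This is our only use of submodularity.

\begin{proposition}[Comparison of bounds]
\label{prop:mono}
If $G$ is a subgraph of $H$ with the same order, then $F\leqslant F_H\leqslant F_G$.
\end{proposition}
\textbf{Proof} The $i$-th term of Eq.~(\ref{eq:fg}) vanishes if $i\notin A$. Otherwise it is the gain of adding $i$ to $A\cap\pi_i(G)$, which cannot increase when edges are added. For the complete graph, the sum telescopes to $F(A)$. \BlackBox

\section{Decomposable graphs}
\label{sec:dec}

A graph $G$ is \emph{decomposable} if it has an order in which every $\pi_i(G)$ is a clique, that is, the reverse of a perfect elimination ordering. We always equip it with such an order, and any one will do. Its treewidth is $\max_i|\pi_i(G)|$. If moreover $|\pi_i(G)|=\min(i-1,k)$ for all $i$, then $G$ is a \emph{$k$-tree}. The following standard fact is proved in a few lines in Appendix~\ref{app:comp}.

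\begin{proposition}[Completion]
\label{prop:comp}
Every decomposable graph of treewidth at most $k$ is a subgraph of a $k$-tree with the same order.
\end{proposition}

{\bf Mixtures of graphs.}
Let $(e_C)$ be the canonical basis of $\rb^{\mathcal D_k}$. For a $k$-tree $H$ and a vector $\nu\in\rb^{\mathcal D_k}$, set
$$
\nu^H=e_{\{1,\dots,k+1\}}+\sum_{i>k+1}\big(e_{\pi_i(H)\cup\{i\}}-e_{\pi_i(H)}\big),
\qquad
F_\nu(A)=\sum_{C\in\mathcal D_k}\nu_CF(A\cap C).
$$
The first $k+1$ terms of Eq.~(\ref{eq:fg}) telescope, so $F_{\nu^H}=F_H$. Let $\mathcal J_k$ be the convex hull of the vectors $\nu^H$, over all $k$-trees in all orders. Averaging Prop.~\ref{prop:mono} gives
\begin{equation}
\label{eq:ub}
F\leqslant F_\nu\quad\text{for all }\nu\in\mathcal J_k.
\end{equation}
Both $F_G$ and $\mathcal J_k$ are also described in~\cite{KB} through junction trees. Appendix~\ref{app:jt} records the usual translation between the two descriptions.

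\section{Variational maximization by elimination}
\label{sec:max}

The local polytope of~\cite{KB} is
$$
\mathcal N_k=\Big\{y\in[0,1]^{\mathcal D_k}:\ \sum_{B:\,C\subseteq B\subseteq D}(-1)^{|B\setminus C|}y_B\geqslant0\ \text{ for all }C\subseteq D,\ |D|=k+1\Big\}.
$$
For $f$ of degree at most $k+1$, let $L_y(f)=\sum_B\hat f(B)\,y_B$ be the usual linearization~\cite{SA}. The inequalities defining $\mathcal N_k$ read $L_y(\delta_{C,D})\geqslant0$, where $\delta_{C,D}=x^C\prod_{i\in D\setminus C}(1-x_i)$ is the indicator of $A\cap D=C$. A function $u$ of the variables in $D$ equals $\sum_{C\subseteq D}u(C)\,\delta_{C,D}$. Hence, for $y\in\mathcal N_k$,
\begin{equation}
\label{eq:pos}
L_y(u)\geqslant0\quad\text{whenever $u\geqslant0$ depends on at most $k+1$ variables.}
\end{equation}
A set $A$ is represented by the vector $y^A=(1_{C\subseteq A})_{C\in\mathcal D_k}$. It satisfies $L_{y^A}(f)=f(A)$, and in particular $y^A\in\mathcal N_k$.

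\subsection{The objective}

The derivation and the proof in~\cite{KB} require an objective that is linear in $y$ and equals $F_\nu(A)$ at $y=y^A$. The monomials are linearly independent, so there is exactly one:
\begin{equation}
\label{eq:obj}
\mathcal P(\nu,y)=L_y(F_\nu)=\sum_{C\in\mathcal D_k}\nu_C\sum_{B\subseteq C}\hat F(B)\,y_B .
\end{equation}
The formula printed in~\cite{KB} is instead $\mathcal P_0(\nu,y)=\sum_C\nu_CF(C)\,y_C$. It comes from replacing $F(A\cap C)$ by $F(C)1_{C\subseteq A}$, which loses the sets $C$ that meet $A$ only in part.

The correction is necessary. Take $n=2$, $k=1$, and the cut function of one edge. Then $\mathcal J_1=\{e_V\}$ and $F(V)=0$, so $\mathcal P_0$ vanishes on $\mathcal J_1\times\mathcal N_1$, although $\max F=1$.

\subsection{Tightness}

A \emph{clique polynomial} of $G$ is a linear combination of monomials $x^C$ with $C$ a clique of $G$, possibly empty. Any function of the variables of one clique is a clique polynomial. So is $F_G$ when $G$ is decomposable, by Eq.~(\ref{eq:fg}).

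\begin{proposition}[Elimination]
\label{prop:elim}
Let $f$ be a clique polynomial of a decomposable graph $G$ of treewidth at most $k$. Then $L_y(f)\leqslant y_\varnothing\max f$ for all $y\in\mathcal N_k$.
\end{proposition}
\textbf{Proof} Constants give equality. Otherwise, let $x_i$ be the last variable occurring in $f$, and use induction on $i$. Write $f=g+x_ih$, where $g$ collects the monomials without $x_i$. Then $h$ depends only on the clique $\pi_i(G)$, so $g+h^+=\max_{x_i}f$ is a clique polynomial in earlier variables. Applying Eq.~(\ref{eq:pos}) to $h^+-x_ih\geqslant0$, and then the induction hypothesis, gives
$$
L_y(f)\leqslant L_y(g+h^+)\leqslant y_\varnothing\max(g+h^+)=y_\varnothing\max f .
$$
\BlackBox

The main result of~\cite{KB}, with the objective of Eq.~(\ref{eq:obj}), now follows.

\begin{proposition}[Main result]
\label{prop:main}
For every submodular $F$ and every decomposable graph $G$ of treewidth at most $k$,
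$$
\max F\ \leqslant\ \max_{y\in\mathcal N_k}\min_{\nu\in\mathcal J_k}\mathcal P(\nu,y)
\ =\ \min_{\nu\in\mathcal J_k}\max_{y\in\mathcal N_k}\mathcal P(\nu,y)\ \leqslant\ \max F_G .
$$
In particular, if $F_G=F$ for some such $G$, then the relaxation is tight.
\end{proposition}
\textbf{Proof} By Eq.~(\ref{eq:ub}), $\mathcal P(\nu,y^A)=F_\nu(A)\geqslant F(A)$ for all $A$ and all $\nu\in\mathcal J_k$. This gives the first inequality.

The equality is von Neumann's theorem~\cite{vN}: for a bilinear function on a product of two non-empty polytopes, the max-min equals the min-max.

For the last inequality, complete $G$ to a $k$-tree $H$ by Prop.~\ref{prop:comp}. For $y\in\mathcal N_k$, Props.~\ref{prop:elim} and~\ref{prop:mono} give
$$
\mathcal P(\nu^H,y)=L_y(F_H)\leqslant y_\varnothing\max F_H\leqslant\max F_H\leqslant\max F_G,
$$
where the middle step uses $y_\varnothing\leqslant1$ and $\max F_H\geqslant F_H(\varnothing)=0$. \BlackBox

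\medskip
A max-min never exceeds the corresponding min-max, so the bound and its tightness do not depend on von Neumann's theorem.

\section{Extensions}
\label{sec:ext}

{\bf Smaller domains.}
The proof is unchanged if one imposes $y_\varnothing=1$. It is also unchanged if $\mathcal J_k$ is replaced by the convex hull of any family of $k$-tree vectors that contains $\nu^H$. This recovers the remark on subclasses of graphs that follows~\cite[Prop.~8]{KB}.

{\bf The uncorrected objective.}
The failure of $\mathcal P_0$ is not confined to two elements, but it does require a function that is not non-decreasing. The next proposition, proved in Appendix~\ref{app:lit}, plays no role in the main result.

\begin{proposition}[Uncorrected objective]
\label{prop:lit}
Let $v_0$ be the saddle value of $\mathcal P_0$ on $\mathcal J_k\times\mathcal N_k$.

(a) For all $n>k\geqslant1$, the modular function $F=x_1-x_2$ has $v_0\leqslant0<\max F$.

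(b) If $F$ is non-decreasing, then $\max F\leqslant v_0\leqslant\max F_G$ for every decomposable graph $G$ of treewidth at most $k$.
\end{proposition}

\section{Conclusion}

Once its objective is linearized correctly, the relaxation of~\cite{KB} rests on two pointwise inequalities, each used once per vertex. Diminishing returns makes it an upper bound, and $x_ih\leqslant h^+$ makes it tight. Probabilistic graphical models motivate the construction, but its proof does not need them.

\appendix

\section{Proof of Proposition~\ref{prop:comp}}
\label{app:comp}

In a $k$-tree $H$, every clique $K$ lies in a clique of size $k+1$, namely $\pi_j(H)\cup\{j\}$ with $j=\max(K\cup\{k+1\})$. Start from the complete graph on $\{1,\dots,k+1\}$ and add the vertices $i=k+2,\dots,n$ in turn. By induction, the $k$-tree built so far contains the restriction of $G$ to $\{1,\dots,i-1\}$. Thus $\pi_i(G)$ is one of its cliques, of size at most $k$. Enlarge it to a clique of size exactly $k$ and take this as $\pi_i(H)$. \BlackBox

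\section{Proof of Proposition~\ref{prop:lit}}
\label{app:lit}

Let $y\in\mathcal N_k$. For $B\subseteq C\in\mathcal D_k$, Eq.~(\ref{eq:pos}) applied to $x^B-x^C$ gives $y_C\leqslant y_B$.

(a) Take the $k$-tree $H$ with $\pi_i(H)=\{1,\dots,k\}$ for all $i>k$. If $k\geqslant2$, every set in the support of $\nu^H$ contains $\{1,2\}$, so $\mathcal P_0(\nu^H,y)=0$. If $k=1$, then $\mathcal P_0(\nu^H,y)=\sum_{i\geqslant3}(y_{\{1,i\}}-y_{\{1\}})\leqslant0$. In both cases $v_0\leqslant0$, whereas $\max F=1$.

(b) For $\nu\in\mathcal J_k$, we have $\mathcal P_0(\nu,y^V)=F_\nu(V)\geqslant F(V)=\max F$, which is the lower bound. For $B\subseteq C\in\mathcal D_k$, the inequalities $0\leqslant F(B)\leqslant F(C)$ give
$$
F(C)y_C-F(B)y_B\leqslant\big(F(C)-F(B)\big)y_C\leqslant F(C)-F(B).
$$
Complete $G$ to a $k$-tree $H$ and sum over $i\in V$ with $B=\pi_i(H)$ and $C=B\cup\{i\}$. This yields $\mathcal P_0(\nu^H,y)\leqslant F_H(V)\leqslant F_G(V)\leqslant\max F_G$. \BlackBox

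\section{Junction-tree notation}
\label{app:jt}

This appendix only checks that our $F_G$ and $\mathcal J_k$ agree with the junction-tree descriptions in~\cite{KB}.

Root a junction tree of $G$, list its cliques with parents before children, and order the vertices by first appearance. Let $C$ be one of these cliques and $S$ its intersection with its parent, with $S=\varnothing$ at the root. By the running intersection property, the vertices first appearing in $C$ are those of $C\setminus S$, and such a vertex $i$ occurs only in the subtree rooted at $C$. An earlier neighbor of $i$ occurs both in that subtree and in a clique listed no later than $C$, hence in $C$. Thus $\pi_i(G)=\{j\in C:j<i\}$, and the terms of Eq.~(\ref{eq:fg}) with $i\in C\setminus S$ telescope to $F(A\cap C)-F(A\cap S)$. Summing over $C$ gives the formula of~\cite{KB}, cliques minus separators.

The polytope of~\cite{KB} is generated by the junction trees whose cliques have size $k+1$ and whose separators have size $k$. For these, the order above makes $G$ a $k$-tree, and $\nu^G$ is the vector of cliques minus separators. Conversely, given a $k$-tree $H$, put $C_i=\pi_i(H)\cup\{i\}$ for $i\geqslant k+1$. For $i>k+1$, link $C_i$ to an earlier $C_j\supseteq\pi_i(H)$, which exists by Appendix~\ref{app:comp}. This is a junction tree of the required kind, with separators $\pi_i(H)$. The two polytopes therefore coincide.

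\end{document}
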